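# NEAREST-NEIGHBOR DISTRIBUTED LEARNING ON THE SPHERE: MINIMAX RATES FROM LABELS AND DISTANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When sensors access the channel in order of distance from a query, the fusion center learns labels and distances, but no directions. We determine what this costs. There are $n$ sensors with one example each. Labels are bounded, and observations lie on the $d$-dimensional sphere, with an unknown $\gamma$-Hölder density bounded away from zero and infinity. The fusion center may repeat the access for $q<d$ adaptively chosen auxiliary queries, and link the replies of each sensor. For $\beta$-Hölder regression functions, the minimax excess mean-square error has order $n^{-\alpha}$, where

$$\alpha=\frac{2\beta}{2\beta+q}\cdot\frac{2s+q}{2s+d},\qquad s=\min\{\beta,\gamma+1\},$$

and one-bit labels achieve it. For affine regression functions the same formula holds with $\beta=\infty$, also under additive Gaussian noise if $q\le d-2$. In particular, when $q=\gamma=0$, no fusion rule learns *even affine functions* at a worst-case rate faster than $n^{-2/(d+2)}$. The one-bit nearest-neighbor rule of Marano, Matta and Willett is then rate-optimal for bounded labels.

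***Index Terms***— Distributed learning, Nearest-neighbor regression, Ordered transmissions, Minimax lower bounds.

## 1. DISTRIBUTED LEARNING MODEL

A response $Y_0$ must be predicted from an observation $X_0$, with the help of $n$ independent copies $(X_i,Y_i)$ of $(X_0,Y_0)$. As in [1, 2], sensor $i$ holds the $i$-th example, and a Fusion Center (FC) receives $X_0$ and broadcasts over an unconstrained link. With $r^*(x)=\mathbb E[Y|X=x]$, the Mean Square Error (MSE) of an estimate $r_n(X_0)$ exceeds its minimum by

$$\mathcal R(r_n)=\mathbb E\{[r_n(X_0)-r^*(X_0)]^2\}.$$

We consider unit-norm observations, $X\in S=\{u\in\mathbb R^{d+1}:|u|=1\}$ with $d\ge1$, so that boundary effects play no role. Let $\sigma$ be the uniform probability on $S$, and $\|\cdot\|$ the $L_2(\sigma)$ norm. For $a>0$, $C^a$ is the usual Hölder space, with $\lceil a\rceil-1$ derivatives. We let $C^0$ consist of all bounded measurable functions. The norms dominate the supremum norm and equal one on the constant $1$.

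**DEFINITION 1.** *Fix $B>1$, $\beta>0$, $\gamma\ge0$. In each class below, $|r^*|\le1$, and $X$ has a density $f\ge1/B$ with respect to $\sigma$, with $\|f\|_{C^\gamma}\le B$.*

- *$\mathcal H$: $|Y|\le1$ and $\|r^*\|_{C^\beta}\le B$.*
- *$\mathcal A$: $|Y|\le1$ and $r^*(u)=\theta+\langle w,u\rangle$ is affine.*
- *$\mathcal G$: $r^*$ is affine and $Y=r^*(X)+W$, with $W$ an independent standard Gaussian.*

For an integer $0\le q<d$, set $p=d-q$ and

$$\begin{aligned}
s&=\min\{\beta,\gamma+1\},&\alpha&=\frac{2\beta}{2\beta+q}\cdot\frac{2s+q}{2s+d}&&\text{for }\mathcal H,\\
s&=\gamma+1,&\alpha&=\frac{2s+q}{2s+d}&&\text{for }\mathcal A,\mathcal G.
\end{aligned}\tag{1}$$

Positive constants $c,C$ depend only on $d,\beta,\gamma,B$, and may change from line to line.

## 2. RELATED WORK AND MAIN CONTRIBUTIONS

Marano, Matta and Willett [1] implement Nearest-Neighbor (NN) regression through the ordered transmissions of [3]: each sensor waits a time proportional to $|X_i-X_0|$ and then sends only its label. With the randomized quantizers of [4], they obtain universal consistency from one-bit messages. That paper gives neither rates nor a converse.

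Many centralized estimators use the same information, including signed NN weights [5], multiscale extrapolation [6] and local radial regression [7]. They can reach the optimal rate $n^{-2\beta/(2\beta+d)}$ of Stone [8], but their analyses assume a smooth density. Particular local averages are known to suffer from irregular densities [9], [10, Ch. 5], which leaves open whether a better fusion rule would. The closest converse known to us is that of Cattaneo, Titiunik and Yu [11]. It concerns estimators based on a single distance in the plane, and their largest error along an irregular boundary.

Here the error is averaged over the query, and there is no boundary. We also let the FC exploit its free downlink by running the access for $q$ further points. Our results are:

i) A scheme with $q$ random auxiliary queries achieves $\mathcal R\le Cn^{-\alpha}$ on each class, with one-bit labels on $\mathcal H$ and $\mathcal A$.

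ii) No choice of queries and fusion rule improves this worst-case order on $\mathcal H$ or $\mathcal A$, nor on $\mathcal G$ if $q\le d-2$.

For $q=0$, result i) is a classical higher-order kernel bound. To our knowledge, i) is new for $q\ge1$ in the regime $s=\gamma+1<\beta$ and for affine functions, and ii) is new there for every $q<d$. It follows that, with $q<d$, Stone's rate is achievable on $\mathcal H$ if and only if $\gamma\ge\beta-1$.

As a preview, the table lists $\alpha$ for $d=4$ and $\gamma=0$. The last column gives the classical rates, since $d$ auxiliary queries locate every sensor.

| $q$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\mathcal H$, $\beta=2$ | 1/3 | 2/5 | 4/9 | 10/21 | 1/2 |
| $\mathcal A$ | 1/3 | 1/2 | 2/3 | 5/6 | 1 |

On $\mathcal A$ with $\gamma=0$, each auxiliary query gains a factor $n^{1/(d+2)}$.

## 3. NEAREST-NEIGHBOR ACCESS WITH AUXILIARY QUERIES

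Arrival times reveal distances. We grant the FC perfect timing, sensor identities, and the unquantized replies of all sensors.

**DEFINITION 2.** *In a $q$-query rule, the FC successively broadcasts $e_0=X_0$ and $e_1,\dots,e_q\in S$. After broadcasting $e_j$, it learns $(Y_i,|X_i-e_j|)$ for every $i$. Each auxiliary query, and the final estimate, is an arbitrary randomized measurable function of what the FC has seen.*

Both schemes of [1] are $0$-query rules. Since $|u-e|^2=2-2\langle u,e\rangle$ on $S$, we may assume that the queries are orthonormal. Let $E$ be their span, and write

$$u=(z,y),\qquad z\in E,\quad y\in E^\perp\cong\mathbb R^p,\quad \rho=|y|=\sqrt{1-|z|^2}.$$

The FC thus observes the component $z$ of each $X_i$, together with its label.

**PROPOSITION** *(Adaptive queries).* *Suppose that $(f,r^*)$ has a prior invariant under the orthogonal group, and that the law of $Y$ given $X$ is determined by $r^*(X)$. Then all strategies for choosing orthonormal queries have the same optimal Bayes risk.* □

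*Proof.* Let $\Xi$ collect $f,r^*,X_0$ and the training set, and fix an orthonormal basis $\bar e_0,\dots,\bar e_d$. Choose an orthogonal map $O_0$, depending on $X_0$, with $O_0X_0=\bar e_0$. Then $O_0\Xi$ is independent of $X_0$, and its law $\nu$ is invariant under the maps fixing $\bar e_0$. Condition on $X_0$ and on the randomization of the FC.

Suppose that the FC knows a map $O_j$ with $O_j\Xi\sim\nu$ and $O_je_i=\bar e_i$ for $i\le j$. Its data are the labels and the first $j+1$ coordinates of the training observations in $O_j\Xi$. These are unchanged by the maps fixing $\bar e_0,\dots,\bar e_j$, so the conditional law of $O_j\Xi$ given the data is invariant under such maps. Compose $O_j$ with one of them, chosen from the data, that sends $O_je_{j+1}$ to $\bar e_{j+1}$. This gives $O_{j+1}$ with the same properties.

Every strategy therefore ends with the same problem: estimate the regression function at $\bar e_0$, under $\nu$, from the labels and the first $q+1$ coordinates. •

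We shall need some standard facts [12]. Let $\Pi_L$ be the polynomials of degree at most $L$ on $S$. Let $\mathcal Y_l$ be the spherical harmonics of degree $l$, with $\dim\mathcal Y_l\asymp(1+l)^{d-1}$, and let $f_l$ be the projection of $f$ onto $\mathcal Y_l$. The Bernstein and Jackson inequalities give, for $L\ge1$,

$$\|g\|_{C^a}\le C_aL^a\|g\|_\infty\quad(g\in\Pi_L),\qquad \sum_{l\ge L}\|f_l\|^2\le CL^{-2\gamma}.\tag{2}$$

## 4. ONE-BIT LEARNING IN A RANDOM TUBE

The scheme is as follows:

1) the FC completes $e_0=X_0$ to a uniformly random orthonormal basis, and queries $e_1,\dots,e_q$;

2) on $\mathcal H$ and $\mathcal A$, each sensor replaces its label by a random sign with mean $Y_i$, as in [1, 4], which leaves $r^*$ unchanged;

3) the FC fits a regression to the sensors lying within about $H$ of $X_0$ and within about $h\le H$ of $E$.

On the hemisphere $u_0=\langle u,e_0\rangle>0$, use the coordinates $(t,y)\in\mathbb R^q\times\mathbb R^p$, with $t_j=\langle u,e_j\rangle$. There, $d\sigma$ is proportional to $dt\,dy/u_0$. Put $v=H^qh^p$.

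The unseen coordinate $y$ biases the fit. However, the irregularities of $f$ cannot be aligned along most tubes. The following lemma is a localized version of the smoothing property of Radon transforms [13].

**LEMMA 1** *(Tube averages).* *Fix an integer $k>\gamma+d/2$ and smooth compactly supported functions $\tilde F$ on $\mathbb R^q$ and $\tilde G$ on $\mathbb R^p$. Assume that all moments of $\tilde G$ of order $0,\dots,k-1$ vanish, and let*

$$\Lambda(f)=\frac1v\iint f(t,y)\,\tilde F(t/H)\,\tilde G(y/h)\,dt\,dy.$$

*If the whole basis, including $e_0$, is uniformly random, and $h\le H$ are small enough, then $\mathbb E\,\Lambda(f)^2\le Ch^{2\gamma}(h/H)^q$. Here $C$ may also depend on $k,\tilde F,\tilde G$.* □

*Proof.* Let $m_l$ be the norm of the functional $\Lambda$ on $\mathcal Y_l$, so that $m_0=0$. By Schur orthogonality,

$$\mathbb E\,\Lambda(f)^2=\sum_{l\ge1}\|f_l\|^2\,\frac{m_l^2}{\dim\mathcal Y_l}.\tag{3}$$

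Take $g\in\mathcal Y_l$ with $\|g\|=1$. On any equator, the normal derivative of $g$ has squared $L_2$ norm at most $Cl^2$. Indeed, only the part of $g$ that is odd across the equator contributes, and this is a Dirichlet eigenfunction of a hemisphere. Rellich's bound [14] states that the squared boundary norm of the normal derivative of a normalized Dirichlet eigenfunction is at most a constant times the eigenvalue, here $l(l+d-1)$.

The field $R_i=u_0\,\partial/\partial y_i$ generates the rotations of the $(u_0,y_i)$ plane. It maps $\mathcal Y_l$ into itself with norm at most $l$. The slab $\{|y_i|\le Ch,\ u_0\ge1/2\}$ is swept by rotating an equator through an angle $O(h)$, and $R_i$ is normal to these equators. Hence

$$\int_{|y_i|\le Ch,\ u_0\ge1/2}(R_ig)^2\,d\sigma\le Chl^2.\tag{4}$$

By the moment condition, $\tilde G$ is a sum of $k$-th derivatives of smooth compactly supported functions. Integrate by parts $k$ times in $y$. Each $k$-th derivative of $g$ in $y$ is a combination, with bounded coefficients, of terms $R_{i_1}\cdots R_{i_j}g$ with $1\le j\le k$. The Cauchy–Schwarz inequality and (4) then give

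$$m_l^2\le C(hl)^{2k}\,h/v.$$

Alternatively, a single integration by parts gives $\Lambda(g)=h\sum_i\int\phi_i\,R_ig\,d\sigma$. The $\phi_i$ are smooth and supported in the tube, and their spherical Laplacians have squared norm at most $Ch^{-4}/v$. Since $R_ig\in\mathcal Y_l$, we may replace $\phi_i$ by its Laplacian divided by $-l(l+d-1)$. Now (4) gives

$$m_l^2\le C(hl)^{-2}\,h/v.$$

Together, the two bounds yield

$$\frac{m_l^2}{\dim\mathcal Y_l}\le C(h/H)^q\min\{(hl)^{2k+1-d},1\}.$$

Insert this in (3), and sum over dyadic ranges of $l$, using (2) and $2k+1-d>2\gamma$. •

We now specify the fit. With $c$ small, let $h=cn^{-1/(2s+d)}$, and choose $H$, an integer $\ell$ and a vector of regressors $U(t)$ as follows.

- For $\mathcal H$: $H=c\,n^{-\alpha/(2\beta)}$, $\ell=\lceil\beta\rceil-1$, and $U$ lists the monomials in $t/H$ of degree at most $\ell$, starting with $1$.
- For $\mathcal A,\mathcal G$: $H=c$, $\ell=\lceil s+q/2\rceil$, and $U=(1,\,t,\,1-\sqrt{1-|t|^2})$.

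Let $F\ge0$ be a smooth compactly supported function on $\mathbb R^q$ with integral one. If $q=0$, take $U=F=1$.

Let $G$ be smooth, radial and compactly supported on $\mathbb R^p$, with integral one, vanishing moments of orders $1,\dots,\ell+k$, and negative part of mass at most $1/(2B^2)$. To construct it, combine the dilations by $R^j$, $0\le j\le\ell+k$, of a smooth compactly supported radial probability density, using the Lagrange extrapolation weights $\prod_{i\ne j}(1-R^{2(j-i)})^{-1}$. These weights sum to one, cancel the required even moments, and tend to $(1,0,\dots,0)$ as $R\to\infty$.

Because $G$ is radial, the FC can compute the weight

$$\Omega(u)=v^{-1}\max\{u_0,0\}\,F(t/H)\,G(y/h)$$

of every sensor. Writing $U_i$ for the regressors of sensor $i$, it forms

$$\hat\Sigma=\frac1n\sum_i\Omega(X_i)U_iU_i^\top,\qquad \hat\zeta=\frac1n\sum_i\Omega(X_i)U_iY_i.$$

The estimate $r_n(X_0)$ is the first entry of $\hat\Sigma^{-1}\hat\zeta$, clipped to $[-1,1]$, or zero if $\hat\Sigma$ is singular.

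**THEOREM 1** *(Achievability).* *For $0\le q<d$, this $q$-query rule satisfies $\mathcal R(r_n)\le Cn^{-\alpha}$ uniformly over the corresponding class $\mathcal H$, $\mathcal A$ or $\mathcal G$. On $\mathcal H$ and $\mathcal A$ it uses one-bit labels.* □

*Proof.* Condition on the basis. For every relevant $t$,

$$h^{-p}\int G(y/h)f(t,y)\,dy\ge\frac1B-\frac{B}{2B^2}=\frac1{2B}.$$

The smallest eigenvalue of $\mathbb E\hat\Sigma$ is therefore bounded below. The entries of $\hat\Sigma$ and $\hat\zeta$ have variance at most $C/(nv)$. By Chebyshev's inequality, $\hat\Sigma^{-1}$ is bounded except with probability $C/(nv)$.

On the support of $\Omega$, Taylor's formula gives a finite expansion

$$r^*(t,y)=\vartheta^\top U(t)+\sum_jc_jF_j(t/H)\,y^{\kappa_j}+O(\varepsilon),\qquad 1\le|\kappa_j|\le\ell.$$

Here $\vartheta$ and the $c_j$ are bounded, the first entry of $\vartheta$ is $r^*(X_0)$, and the $F_j$ are fixed smooth functions. For $\mathcal H$, expand in $(t,y)$, so that $\varepsilon=H^\beta$. For affine functions, expand $u_0=\sqrt{1-|t|^2-|y|^2}$ in $y$ only, so that $\varepsilon=h^{\ell+1}$.

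When $\hat\Sigma^{-1}$ is bounded, the error is at most $C|\hat\zeta-\hat\Sigma\vartheta|$. Each entry of this vector has variance at most $C/(nv)$. Its mean is $O(\varepsilon)$ plus a bounded combination of terms $h^{|\kappa_j|}\Lambda(f)$, with $\tilde G(y)=y^{\kappa_j}G(y)$.

The basis has density $f(e_0)\le B$ with respect to the uniform law, so Lemma 1 gives

$$\mathcal R(r_n)\le C\Big[\underbrace{\frac1{nH^qh^p}}_{\text{variance}}+\underbrace{\varepsilon^2}_{\text{approximation}}+\underbrace{h^{2\gamma+2}(h/H)^q}_{\text{unseen directions}}\Big].$$

Each term is at most $Ch^{2s+q}H^{-q}\le Cn^{-\alpha}$. •

## 5. A CONVERSE FOR ALL FUSION RULES

The FC cannot distinguish points with the same $z$. These form a *fiber*, a sphere of radius $\rho$ in $\mathbb R^p$. Let $\mathcal Mg(z)$ be the uniform average of $g$ over the fiber. Being an average over orthogonal maps, $\mathcal M$ preserves $\Pi_L$.

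A rise in $r^*$ can be masked by tilting $f$, on each fiber, toward the points where $r^*$ is lower. There are two difficulties. The distribution must be chosen before the query, and the correct tilt depends on the rough density itself. We handle both with a density made of independent random layers. The tilt required by each layer will be hidden in a finer one.

Put $A=d+1$. For an integer $L\ge1$, define a polynomial $\tau_L$ of degree at most $AL$ by

$$\tau_L(\sin^2\phi)=\Big(\frac{\sin L\phi}{L\sin\phi}\Big)^{2A}.$$

Then $\tau_1=1$, $\tau_L(0)=1$, and for $0\le\rho\le1$,

$$0\le\tau_L(\rho^2)\le\min\{1,(L\rho)^{-2A}\},\qquad 1-\tau_L(\rho^2)\le CL^2\rho^2.\tag{5}$$

The last bound follows from Markov's polynomial inequality. The kernel $T_L(u,u')=\tau_L(|u-u'|^2/4)$ belongs to $\Pi_{AL}$ in each variable, and has integral at most $CL^{-d}$.

All coefficients $\eta_i$ below are independent, with density $\cos^2(\pi\eta/2)$ on $[-1,1]$. This density has mean zero and Fisher information $\pi^2$. The layers are built from localized polynomial frames, in the spirit of [15].

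**LEMMA 2** *(Random layers).* *For each $L$ there is a random polynomial $\xi_L\in\Pi_{(2A+1)L}$, linear in a finite vector of coefficients $\eta_i$, such that:*

*a) $\|\xi_L\|_\infty\le C$;*

*b) for each $g\in\Pi_L$, some coefficient vector of squared length at most $CL^d\|g\|^2$, linear in $g$, produces the polynomial $g$;*

*c) if $\xi_L^\circ=\xi_L-\int\xi_L\,d\sigma$ and $|g|\le1$ is deterministic, then $\mathbb E\{\mathcal M[g\xi_L^\circ](z)^2\}\le C(1+L\rho)^{1-p}$ on every fiber.* □

*Proof.* By [16], there are $n_L\asymp L^d$ points $u_i\in S$ whose equal-weight average integrates $\Pi_{(2A+2)L}$ exactly. Let $\Gamma$ be the product of $T_L$ and the reproducing kernel of $\Pi_{(A+1)L}$. It is symmetric, and $|\Gamma|\le CL^dT_L$. For $g\in\Pi_L$,

$$g(u)=\int\Gamma(u,u')g(u')\,d\sigma(u')=\frac1{n_L}\sum_i g(u_i)\Gamma(u,u_i).$$

Set $\xi_L=n_L^{-1}\sum_i\eta_i\Gamma(\cdot,u_i)$. Exact integration gives $\sum_iT_L(u,u_i)\le C$ and $\sum_ig(u_i)^2=n_L\|g\|^2$. These prove a) and b).

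Since $\int\xi_L\,d\sigma=n_L^{-1}\sum_i\eta_i$, independence bounds the expectation in c) by

$$C\sum_i\big(\mathcal M[T_L(\cdot,u_i)]\big)^2+CL^{-d}\le C\max_i\mathcal M[T_L(\cdot,u_i)]+CL^{-d}.$$

A ball of radius $\delta$ contains a fraction at most $C(\delta/\rho)^{p-1}$ of a fiber. By (5), the maximum is at most $C(1+L\rho)^{1-p}$, and so is $L^{-d}$. •

We can now state the converse.

**THEOREM 2** *(Binary labels).* *Let $0\le q<d$, and let $n$ be sufficiently large. On each of $\mathcal H$ and $\mathcal A$, every $q$-query rule has $\sup\mathcal R(r_n)\ge cn^{-\alpha}$. This holds even if the supremum is restricted to labels in $\{-1,1\}$.* □

*Proof.* We write $r$ for $r^*$. The letters $J,K,L,N$ denote powers of two.

**Step 1: the prior.** Let $N$ be largest with $N^{2s+d}\le n$. For $\mathcal H$, let $K$ be largest with $K^{2\beta+q}\le N^{2s+q}$. For $\mathcal A$, let $K=1$. Then $K\le N$, and

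$$I_*:=K^{-q}N^{2s+q}\asymp n^\alpha.$$

Fix a small $c_0>0$ and a vector $w$ of length $c_0$. Using independent layers, set

$$f=1+\sum_{K\le L\le N^2}a_L\xi_L^\circ,\qquad a_L=c_0N^{-\gamma}\min\{(L/N)^{1/2},(N/L)^{\gamma+2q+2}\}.$$

With a further independent layer $\xi'_{AK}$, or coefficient $\eta_0$, set

$$r(u)=\langle w,u\rangle+c_0K^{-\beta}\xi'_{AK}(u)\ \text{ for }\mathcal H,\qquad r(u)=\langle w,u\rangle+c_0\eta_0\ \text{ for }\mathcal A.$$

Labels are signs with conditional mean $r$. By (2), $\|f-1\|_{C^\gamma}\le Cc_0$, and for $\mathcal H$ also $\|r\|_{C^\beta}\le Cc_0$. For small $c_0$, all these distributions and their rotations lie in the class. Moreover, $|r|\le1/2$, and all partial sums of $f$ lie in $[1/2,3/2]$.

Apply a uniformly random orthogonal map to this prior. By the Proposition, we may assume that the auxiliary queries are uniformly random. We then reveal the map to the FC and, by symmetry, take it to be the identity. Since $f\ge1/2$, replacing $X_0$ by an independent uniform point $x$ costs at most a factor two in the lower bound.

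Let $\omega$ be the length of the projection of $w$ onto $E^\perp$. We have $\omega\ge c$ with probability at least $1/2$. It thus suffices to bound the Bayes risk for fixed $x\in E$ and fixed $E$ with $\omega\ge c$. Let $y_1$ be the coordinate along that projection.

**Step 2: an information inequality.** We use the van Trees argument [17] along a vector field. Order the coefficients in blocks: first those of $r$, then the layers of $f$ by increasing $L$. We will construct a polynomial field $V(\eta)$ whose component in each block depends only on *earlier* blocks. In particular, $V$ has zero divergence. With $D=V\cdot\nabla_\eta$, it will satisfy

$$Dr=b:=T_K(\cdot,x),\qquad Df=-\psi,\qquad\mathcal M\psi=0.$$

Note that $b$ depends only on $z$, that $b(x)=1$, and that $\|b\|^2\le CK^{-d}$.

Let $\varpi$ be the prior density, and $P$ the density of one observed pair $(z,Y)$. We may assume $|r_n|\le1$. Integration by parts in $\eta$ gives

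$$\mathbb E\Big\{[r_n(x)-r(x)]\Big[D\log\varpi+\sum_{i=1}^nD\log P(z_i,Y_i)\Big]\Big\}=\mathbb E\,Dr(x)=1.$$

By the block ordering, the terms of $D\log\varpi$ are orthogonal. The data scores are independent and centered given $\eta$. Hence, by Cauchy–Schwarz,

$$\mathbb E[r_n(x)-r(x)]^2\ge\Big(\pi^2\,\mathbb E|V|^2+n\,\mathbb E(D\log P)^2\Big)^{-1}.\tag{6}$$

With respect to the $\sigma$-law of $z$ and counting measure, $P=\frac12\mathcal M[f(1+Yr)]\ge\frac18$. Also,

$$DP=\tfrac12Y\Delta,\qquad\Delta=b\,\mathcal Mf-\mathcal M[r\psi].$$

Write $\|g\|_*=(\mathbb E\|g\|^2)^{1/2}$. Since $nK^{-q}N^{-p}\asymp I_*$, the theorem will follow from

$$\mathbb E|V|^2\le CI_*,\qquad\|\Delta\|_*^2\le CK^{-q}N^{-p}.\tag{7}$$

The requirement $Dr=b$ is met by a constant field on the first block. For $\mathcal A$ its squared length is $c_0^{-2}$. For $\mathcal H$ it is at most $CK^{2\beta}\le CI_*$, by Lemma 2b). If the class is $\mathcal H$ and $\beta\le\gamma+1$, then $K=N$, and $\psi=0$ already gives (7). From now on $s=\gamma+1$, and $\beta>s$ for $\mathcal H$.

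**Step 3: the tilt.** Define $\lambda$ by $p\,\mathcal M[y_1r]=\rho^2\lambda(z)$. The fiber average of a nonconstant monomial in $y$ is zero or a multiple of a positive power of $\rho^2$. Thus $\lambda$ is a polynomial of degree at most $CK$.

For $\mathcal A$, $\lambda=\omega$. For $\mathcal H$, pairing $y$ with $-y$ and using the Lipschitz bound in (2) gives $|\lambda-\omega|\le CK^{1-\beta}$. We approximate $1/\lambda$ by

$$\Theta=\frac1\omega\sum_{j=0}^{m-1}(1-\lambda/\omega)^j.$$

For $\mathcal H$, we have $\beta>1$, and $K$ grows as a positive power of $N$. In both cases, a fixed $m$ therefore ensures

$$|\Theta|\le C,\qquad\deg\Theta\le CK,\qquad|1-\lambda\Theta|\le CN^{-d}.\tag{8}$$

Next, split the fibers by radius. With all $\tau$'s evaluated at $\rho^2$, set

$$\chi_K=1-\tau_K,\qquad\chi_J=\tau_{J/2}-\tau_J\quad(K<J\le N).$$

These polynomials are divisible by $\rho^2$, and their sum is $1-\tau_N$. At radius $1/J$ we use the truncated density

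$$f^{(J)}=1+\sum_{L\le L_J}a_L\xi_L^\circ,\qquad L_J=N(N/J)^{1/(2q+2)}\le N^{3/2}.$$

The tilt is

$$\psi=\frac{p\,y_1}{\rho^2}\,\Theta\,b\sum_{K\le J\le N}\chi_J\,\mathcal Mf^{(J)}.\tag{9}$$

It is odd in $y$, so $\mathcal M\psi=0$.

Split the $J$-th term of (9) into pieces. The piece $\psi_{J,J}$ comes from $1+\sum_{L\le J}a_L\xi_L^\circ$. For $J<L\le L_J$, the piece $\psi_{J,L}$ comes from $a_L\xi_L^\circ$. Each $\psi_{J,L}$ has integral zero and degree at most $C_0L$, for a fixed power of two $C_0\ge2$. It depends only on $r$ and on the layers up to $L$.

For large $n$ we have $C_0L\le N^2$. Use Lemma 2b) to assign to layer $C_0L$ a velocity producing $-\psi_{J,L}/a_{C_0L}$, and add these velocities over all pieces. This defines $V$, with $Df=-\psi$ and the required block ordering.

**Step 4: the length of the field.** Let $\mu_J=(1+J\rho)^{-A}(1+K|u-x|)^{-A}$. From (5) and $\rho\le|u-x|$,

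$$|b\chi_J|\le C\mu_J,\qquad|b\chi_J|/\rho\le CJ\mu_J,\qquad b\tau_N\le C\mu_N.$$

Under $\sigma$, the direction $\bar z=z/|z|$ is uniform on a $q$-dimensional sphere and independent of $\rho$. Moreover, $|u-x|\ge|\bar z-x|/\sqrt2$ and $\sigma\{\rho\le\delta\}\le C\delta^p$. Summing over dyadic ranges of $\rho$, and using Lemma 2c), we get for deterministic $|g|\le1$

$$\|\mu_J\|^2\le CK^{-q}J^{-p},\qquad\|\mu_J\,\mathcal M[g\xi_L^\circ]\|_*^2\le CK^{-q}J^{-1}L^{1-p}.\tag{10}$$

Since $a_{C_0L}\asymp a_L$, the velocity assigned to $\psi_{J,L}$ has mean squared length at most $CL^da_L^{-2}\|\psi_{J,L}\|_*^2$. By (8) and (10), this is at most

$$CK^{-q}J^{q+2}a_J^{-2}\le CI_*(J/N)^{q+1}\quad\text{if }L=J,$$

and at most $CK^{-q}JL^{q+1}$ if $L>J$. The latter bound grows geometrically in $L$, and

$$K^{-q}JL_J^{q+1}=K^{-q}N^{q+2}(J/N)^{1/2}\le I_*(J/N)^{1/2}.$$

By Minkowski's inequality, all pieces with a given $J$ contribute a root-mean-square length of at most

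$$C\sqrt{I_*}\,(J/N)^{1/4}.\tag{11}$$

Summing over $J\le N$ proves the first bound in (7).

**Step 5: what remains visible.** By (9), $\mathcal M[r\psi]=\lambda\Theta\,b\sum_J\chi_J\mathcal Mf^{(J)}$. Therefore

$$\Delta=\underbrace{b\,\tau_N\mathcal Mf}_{\text{small fibers}}+\underbrace{\sum_Jb\chi_J\,\mathcal M[f-f^{(J)}]}_{\text{omitted layers}}+\underbrace{(1-\lambda\Theta)\sum_Jb\chi_J\,\mathcal Mf^{(J)}}_{\text{inversion error}}.$$

By (10), the first term has norm at most $C(K^{-q}N^{-p})^{1/2}$. By (8) and (10), the third has norm at most $CN^{-d}$, which is no larger in order. For the second, use $L_J\ge N$ and $\sum_{L>L_J}a_L\le CJ/N$. Its $\|\cdot\|_*$ norm is then at most

$$C\sum_{J\le N}\frac JN\big(K^{-q}J^{-1}N^{1-p}\big)^{1/2}\le C(K^{-q}N^{-p})^{1/2}.\tag{12}$$

This proves (7), and hence the theorem. •

Consider now $q=\gamma=0$, on $\mathcal A$ or on $\mathcal H$ with $\beta\ge1$. Balls of radius $\delta\le2$ centered on $S$ have probability at least $c\delta^d$. The usual bias–variance calculation [10, Ch. 6] then bounds the risk of the one-bit $k$-NN rule of [1], with quantizer range $[-1,1]$, by $C[1/k+(k/n)^{2/d}]$. With $k\asymp n^{2/(d+2)}$, this matches Theorem 2. Exact timing, unquantized labels and the replies of all $n$ sensors improve its worst-case risk by at most a constant factor.

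## 6. AFFINE REGRESSION IN GAUSSIAN NOISE

A binary label reveals only the average of $r^*$ on a fiber. With Gaussian noise of known variance, the FC might deconvolve the labels and recover higher moments. When $p\ge2$, the fibers have room to mask these too.

**THEOREM 3** *(Gaussian noise).* *Let $0\le q\le d-2$, and let $n$ be sufficiently large. Every $q$-query rule has $\sup_{\mathcal G}\mathcal R(r_n)\ge cn^{-\alpha}$.* □

*Proof.* Use the prior for $\mathcal A$, now with Gaussian labels. Thus $K=1$ and $b=1$, and Step 1 and inequality (6) are unchanged.

Put $t=y_1/\rho$. Since $p\ge2$, the law of $t$ on a fiber has infinite support. Let $Q_k$ be its orthonormal (Gegenbauer) polynomials. They have the parity of $k$, and $|Q_k|,|Q_k'|\le Ck^C$ on $[-1,1]$ for $k\ge1$.

Let $\varphi$ be the standard Gaussian density, $\tilde Y=Y-\mathcal Mr(z)$, and $\Phi(t)=\varphi(\tilde Y-\omega\rho t)$. Then $P=\mathcal M[f\Phi]\ge\varphi(\tilde Y)/4$, by Jensen's inequality. Expand $\Phi=\sum_k\Phi_kQ_k(t)$. In terms of Hermite polynomials,

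$$\Phi(t)=\varphi(\tilde Y)\sum_{j\ge0}\mathrm{He}_j(\tilde Y)\frac{(\omega\rho t)^j}{j!},$$

and only the terms $j\ge k$ contribute to $\Phi_k$. Hermite orthogonality gives

$$\int\frac{\Phi_k^2}{\varphi(\tilde Y)}\,dY\le\sum_{j\ge k}\frac{\rho^{2j}}{j!}\le\frac{C\rho^{2k}}{k!}.$$

If $Dr=1$, $Df=-\psi$ and $\mathcal M\psi=0$, then

$$DP=\mathcal M\Big[\frac{f\Phi'}{\omega\rho}-\psi\Phi\Big]=\sum_{k\ge1}\frac{\Phi_k\Delta_k}{\omega\rho},\qquad\Delta_k=\mathcal M[fQ_k']-\omega\rho\,\mathcal M[\psi Q_k].$$

Termwise differentiation is valid because $\Phi$ is entire. Consequently,

$$\big(\mathbb E(D\log P)^2\big)^{1/2}\le C\sum_{k\ge1}\frac{\|\rho^{k-1}\Delta_k\|_*}{\sqrt{k!}}.\tag{13}$$

Let $N_1=N$. For $k\ge2$, let $N_k$ be the largest power of two not exceeding $N^{p/(p+2)}$. Define $\chi_J^{(k)}=(1-\tau_J)^k-(1-\tau_{J/2})^k$, and

$$\psi=\sum_{1\le k\le\log N}\frac{Q_k(t)}{\omega\rho}\sum_{2\le J\le N_k}\chi_J^{(k)}\,\mathcal M[f^{(J)}Q_k'].$$

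The term $k=1$ is (9).

Both $\rho^kQ_k(t)$ and $\rho^{k-1}Q_k'(t)$ are polynomials in $y$, and $\rho^{2k}$ divides $\chi_J^{(k)}$. Splitting as in Step 3 therefore gives polynomial pieces with zero fiber averages and degree at most $C_0kL$, after enlarging $C_0$ if necessary. Assign each piece to the first layer of index at least $C_0kL$. This layer exists for large $n$, and the block ordering is preserved.

We have $|\chi_J^{(k)}|\le k|\chi_J|$. The bounds on $Q_k,Q_k'$ and the change of layer cost further factors polynomial in $k$. Thus (11) holds for each $k$ with an extra factor $Ck^C$, and

$$(\mathbb E|V|^2)^{1/2}\le C\sqrt{I_*}\,\big[1+(\log N)^C(N_2/N)^{1/4}\big]\le C\sqrt{I_*}.$$

For $k\le\log N$, orthonormality gives

$$\Delta_k=[1-(1-\tau_{N_k})^k]\,\mathcal M[fQ_k']+\sum_{2\le J\le N_k}\chi_J^{(k)}\,\mathcal M[(f-f^{(J)})Q_k'].$$

The first bracket is at most $k\tau_{N_k}$. We have $\|\tau_N\|\le CN^{-p/2}$ and, for $k\ge2$,

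$$\|\rho^{k-1}\tau_{N_k}\|\le\|\rho\,\tau_{N_2}\|\le CN_2^{-1-p/2}\le CN^{-p/2}.$$

The sum over $J$ is bounded as in (12), up to a factor $Ck^C$. Hence $\|\rho^{k-1}\Delta_k\|_*\le Ck^CN^{-p/2}$.

For $k>\log N$, simply $|\Delta_k|\le Ck^C$. The corresponding tail of (13) decays faster than any power of $N$.

Altogether, $n\,\mathbb E(D\log P)^2\le CnN^{-p}\le CI_*$, and (6) completes the proof. •

## 7. CONCLUSIONS

On the sphere, (1) gives the minimax exponent of regression from labels and distances to $q+1\le d$ points, for the Hölder and affine classes with bounded labels. With a rough density and no auxiliary query, affine functions are as hard to learn as Lipschitz ones, and the one-bit rule of [1] cannot be improved in order. For affine functions the same exponent holds in Gaussian noise when $q\le d-2$.

The converses are worst-case statements, in which the unfavorable distribution may depend on $n$. They do not cover sensors that transmit other functions of their observations. For Gaussian noise, we have not treated $q=d-1$ or Hölder regression functions.
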